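# A short convergence proof for the Tong–Li–Qi method for semismooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong, Li and Qi proposed a smoothing method for semismooth equations that uses both a trust region and a line search. We give a short proof of their convergence theorem, for the same algorithm and under the same assumptions. If a level set of the residual is bounded and the smoothed Jacobians are nonsingular on it, the residuals tend to zero. If, in addition, the iterates at which the smoothing parameter is reduced accumulate at a point where all componentwise generalized Jacobians are nonsingular, the whole sequence converges superlinearly, eventually by full smoothing Newton steps. The global proof uses one monotone quantity and one passage to the limit. It needs none of the trust region estimates or recursive bounds of the original proof.

*Keywords:* Semismooth equation; Smoothing function; Trust region method; Line search; Lyapunov function

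## 1. Introduction

Let $H:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, with generalized Jacobian $\partial H$ in the sense of Clarke [3]. Following Mifflin [8] and Qi and Sun [12], we call $H$ semismooth at $z$ if, for every $h$, the vectors $Vh'$ with $V\in\partial H(z+th')$ have a limit as $h'\to h$ and $t\downarrow0$. We consider the equation

$$H(z)=0,\tag{1.1}$$

where $H$ is semismooth at every point. A smoothing function of $H$ is a family of continuously differentiable maps $H^\varepsilon$, $\varepsilon>0$, such that for some constant $\mu>0$,

$$\|H^\varepsilon(z)-H(z)\|\le\mu\varepsilon\quad\text{for all } z \text{ and } \varepsilon.\tag{1.2}$$

Chen, Qi and Sun [2] proved global and superlinear convergence of a line search method based on the Jacobians of $H^\varepsilon$; see also [6]. Trust region methods for nonsmooth equations were given in [5,11]. Tong, Li and Qi [13] joined smoothing with the technique of Nocedal and Yuan [9], who backtrack along a rejected trust region step. Later smoothing trust region methods for complementarity problems include [14,15].

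This paper reproves the main result of [13], namely its Theorems 3.1 and 4.1. The original proof, the only one for this algorithm that we know, divides the iterations into blocks on which $\varepsilon$ is constant. It derives a recursion between blocks and solves it by a lemma from [7]. It then excludes an infinite block by two separate cases, using quantitative trust region estimates adapted from [9,11]. For convergence of the whole sequence it refers to a proof in [2]. We replace these steps as follows.

* The quantity $\|H^{\varepsilon_k}(z_k)\|+3\mu\varepsilon_k$ never increases. This bounds the iterates and, once $\varepsilon_k\to0$, makes the residuals converge. No blocks or recursions are needed.
* The qualitative fact that makes the line search finite, applied once more at a limit point, shows that $\varepsilon_k\to0$. No Cauchy decrease estimate or quantitative descent estimate is needed.
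* Near the solution, the quantity $\|z_k-z^*\|+\varepsilon_{k-1}$ is at least halved at each step. This gives convergence of the whole sequence.

These devices have precedents. Bian and Chen [1], among others, add a multiple of the smoothing parameter to a smoothed objective. Their smoothing is Lipschitz in the parameter. Condition (1.2) does not give this, and we use the halving rule of the algorithm instead. Arguing at a limit point is in the tradition of Zangwill [16] and Polak [10], and trust region steps are treated as inexact Newton steps by Eisenstat and Walker [4]. Section 4 is a condensed arrangement of the local argument of [2,12,13], written out in full.

We quote only two standard facts, both also used in [13]. They concern the set

$$\partial_CH(z)=\partial H_1(z)\times\cdots\times\partial H_n(z)$$

of matrices whose $i$th row lies in $\partial H_i(z)$ for each $i$. First, $\partial_CH$ is upper semicontinuous, with nonempty compact values [3, Propositions 2.1.2 and 2.1.5]. Second, as $h\to0$,

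$$H(z+h)-H(z)-Vh=o(\|h\|)\quad\text{uniformly for }V\in\partial_CH(z+h).\tag{1.3}$$

This is the basic estimate of [12] for $V\in\partial H(z+h)$, read row by row, since $\partial H_i$ consists of the $i$th rows of the matrices in $\partial H$ [3, Theorem 2.6.6].

Section 2 recalls the algorithm. Section 3 proves global convergence and Section 4 proves superlinear convergence. We use the Euclidean norm and its induced matrix norm, and $\nabla$ denotes a gradient or a Jacobian.

## 2. Algorithm

Write $H^k=H^{\varepsilon_k}$, $J_k=\nabla H^k(z_k)$, $W=\frac12\|H\|^2$ and $W^k=\frac12\|H^k\|^2$.

**Algorithm 2.1** (Tong, Li and Qi [13]).

*Step 0.* Fix $\alpha,\eta\in(0,\frac12)$, $\beta\in(0,1)$, $0<\eta_1<\eta_2<1$, $\alpha_1>1$ and $\bar\mu,\Delta_0>0$. Take $z_0\in\mathbb R^n$ and $0<\varepsilon_0<\frac{\alpha}{2\mu}\|H(z_0)\|$. Put $k=0$.

*Step 1.* Let $d_k$ minimize $Q^k(d)=\frac12\|H^k(z_k)+J_kd\|^2$ over $\|d\|\le\Delta_k$.

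*Step 2.* Put

$$p_k=W^k(z_k)-Q^k(d_k),\qquad r_k=\frac{W^k(z_k)-W^k(z_k+d_k)}{p_k}.$$

If $r_k\ge\eta_1$, put $z_{k+1}=z_k+d_k$ and go to Step 4.

*Step 3.* Find the least integer $i=i_k\ge0$ with

$$W^k(z_k)-W^k(z_k+\beta^id_k)\ge-\eta\beta^i\nabla W^k(z_k)^{\mathrm T}d_k.\tag{2.1}$$

Put $z_{k+1}=z_k+\beta^{i_k}d_k$ and $\Delta_{k+1}=\Delta_k$, and go to Step 5.

*Step 4.* Put $\Delta_{k+1}=\alpha_1\Delta_k$ if $r_k\ge\eta_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

*Step 5.* Stop if $H(z_{k+1})=0$.

*Step 6.* Keep $\varepsilon_{k+1}=\varepsilon_k$ if $\|H(z_{k+1})\|\ge\alpha\|H(z_k)\|+\mu\alpha^{-1}\varepsilon_k$. If not, take $\varepsilon_{k+1}>0$ with

$$\begin{gathered}\varepsilon_{k+1}\le\min\Big\{\tfrac12\varepsilon_k,\ \tfrac{\alpha}{2\mu}\|H(z_{k+1})\|,\ W(z_{k+1})\Big\},\\ \operatorname{dist}(J_{k+1},\partial_CH(z_{k+1}))\le\bar\mu\varepsilon_k.\end{gathered}\tag{2.2}$$

Increase $k$ by one and return to Step 1.

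As in [13], we suppose throughout that (2.2) can be met. This holds under the Jacobian consistency property of [2], that is, when $\operatorname{dist}(\nabla H^\varepsilon(z),\partial_CH(z))\to0$ as $\varepsilon\downarrow0$ for every $z$. A run that stops has solved (1.1), so the convergence statements concern infinite runs.

The smoothing parameter is reduced exactly at the indices in

$$K=\{k\ge1:\ \|H(z_k)\|<\alpha\|H(z_{k-1})\|+\mu\alpha^{-1}\varepsilon_{k-1}\}.\tag{2.3}$$

Clearly $\Delta_k\ge\Delta_0$. Step 0 and both branches of Step 6 give

$$0<\mu\varepsilon_k\le\alpha\|H(z_k)\|,\tag{2.4}$$

so $H^k(z_k)\ne0$ by (1.2). Since $d=0$ is feasible in Step 1, we have

$$0\le p_k=-\nabla W^k(z_k)^{\mathrm T}d_k-\tfrac12\|J_kd_k\|^2.$$

Hence

$$W^k(z_k)-W^k(z_{k+1})\ge c_kp_k\ge0,\tag{2.5}$$

where $c_k=\eta_1$ if Step 2 accepts $d_k$, and $c_k=\eta\beta^{i_k}$ otherwise.

**Lemma 2.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and $f=\frac12\|F\|^2$. Suppose that $F(z)\neq0$, that $J=\nabla F(z)$ is nonsingular, and that $d$ satisfies*

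$$\|F(z)+Jd\|\le\|F(z)+Js\|\quad\text{whenever }\|s\|\le\Delta_0.\tag{2.6}$$

*Then $p:=f(z)-\frac12\|F(z)+Jd\|^2>0$, and for some integer $i\ge0$,*

$$f(z)-f(z+\beta^id)>-\eta\beta^i\nabla f(z)^{\mathrm T}d.\tag{2.7}$$

**Proof.** Take $s=-tJ^{-1}F(z)$ with $t>0$ small. The right side of (2.6) is then $(1-t)\|F(z)\|$, so $p>0$. As $i\to\infty$, the left side of (2.7) divided by $\beta^i$ tends to $-\nabla f(z)^{\mathrm T}d=p+\frac12\|Jd\|^2>0$. Since $\eta<1$, (2.7) holds for large $i$. □

In particular, Steps 2 and 3 are well defined whenever $J_k$ is nonsingular.

## 3. Global convergence

The following assumptions are those of [13].

**Assumption 1.** The set $L_0=\{z:\|H(z)\|\le\frac{2-\alpha}{1-2\alpha}\|H(z_0)\|\}$ is bounded.

**Assumption 2.** $\nabla H^\varepsilon(z)$ is nonsingular whenever $\varepsilon>0$ and $z\in L_0$.

**Lemma 3.1.** *The numbers $\Phi_k=\|H^k(z_k)\|+3\mu\varepsilon_k$ are nonincreasing, and every iterate lies in $L_0$.*

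**Proof.** By (2.5), $\|H^k(z_{k+1})\|\le\|H^k(z_k)\|$. This gives $\Phi_{k+1}\le\Phi_k$ if $\varepsilon_{k+1}=\varepsilon_k$. Otherwise $\varepsilon_{k+1}\le\frac12\varepsilon_k$, and (1.2) gives

$$\Phi_{k+1}\le\|H^k(z_{k+1})\|+\mu\varepsilon_k+4\mu\varepsilon_{k+1}\le\Phi_k.$$

Therefore

$$\|H(z_k)\|\le\Phi_k\le\Phi_0\le\|H(z_0)\|+4\mu\varepsilon_0\le(1+2\alpha)\|H(z_0)\|,\tag{3.1}$$

and $1+2\alpha<2<\frac{2-\alpha}{1-2\alpha}$. □

The lemma applies to each iterate as soon as it is generated. Under Assumption 2, each $J_k$ is thus nonsingular and the algorithm is well defined.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\{z_k\}$ be an infinite sequence generated by Algorithm 2.1. Then $K$ is infinite, $\varepsilon_k\to0$ and $\|H(z_k)\|\to0$. Hence all accumulation points of $\{z_k\}$ solve (1.1).*

**Proof.** Suppose that $K$ is finite. For large $k$, the map $H^k$ is then a fixed map $F$. Put $f=\frac12\|F\|^2$. By (2.5), $f(z_k)$ is eventually nonincreasing, so it converges and $c_kp_k\to0$.

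Pass to a subsequence with $z_k\to z\in L_0$. Then $J_k\to J=\nabla F(z)$, which is nonsingular. Inequality (2.4) persists in the limit, so $F(z)\ne0$. Since $p_k\ge0$, we have $\|J_kd_k\|\le2\|F(z_k)\|$. Thus $d_k$ is bounded along the subsequence, and we may assume that $d_k\to d$. As $\Delta_k\ge\Delta_0$, each pair $(z_k,d_k)$ satisfies (2.6), and so does the limit $(z,d)$.

Lemma 2.1 now gives $p_k\to p>0$ and an integer $i$ satisfying (2.7). That inequality is strict, so the same $i$ satisfies (2.1) for all large $k$ in the subsequence. For these $k$ we have $c_k\ge\min\{\eta_1,\eta\beta^i\}$, contradicting $c_kp_k\to0$.

So $K$ is infinite, and $\varepsilon_k\to0$ by (2.2). By (1.2) and Lemma 3.1, the whole sequence $\|H(z_k)\|$ converges to $\ell=\lim\Phi_k\ge0$. Letting $k\to\infty$ within $K$ in (2.3) gives $\ell\le\alpha\ell$. Hence $\ell=0$. □

## 4. Superlinear convergence

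As in [13, Section 4], let $z^*$ be the limit of $z_k$ along an infinite subset $K_0$ of $K$. Under Assumptions 1 and 2, such a point exists and $H(z^*)=0$, by Section 3. The last assumption of [13] is the following.

**Assumption 3.** All matrices in $\partial_CH(z^*)$ are nonsingular.

Put

$$e_k=z_k-z^*,\qquad\sigma_k=\|e_k\|+\varepsilon_{k-1}.$$

By (2.4), $e_k\neq0$. In this section $o(\cdot)$ and $O(\cdot)$ refer to $\sigma_k\to0$ with $k\in K$. Thus $u_k=o(\|e_k\|)$ means that for each $\gamma>0$ there is $\delta>0$ such that $\|u_k\|\le\gamma\|e_k\|$ for all $k\in K$ with $\sigma_k\le\delta$.

**Lemma 4.1.** *Let Assumptions 1–3 hold. If $k\in K$ and $\sigma_k$ is small enough, then $d_k=-J_k^{-1}H^k(z_k)$, Step 2 accepts $d_k$, and $k+1\in K$. Moreover, $e_{k+1}=o(\|e_k\|)$.*

**Proof.** By (2.2), $J_k=V_k+o(1)$ for some $V_k\in\partial_CH(z_k)$. By upper semicontinuity, $J_k$ approaches the compact set $\partial_CH(z^*)$ of nonsingular matrices. So there is a constant $M$ with $\|J_k^{-1}\|\le M$ for small $\sigma_k$.

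Also by (2.2), $\varepsilon_k\le W(z_k)=O(\|e_k\|^2)$, since $H$ is locally Lipschitz. Hence

$$\sup_z\|H^k(z)-H(z)\|=o(\|e_k\|).\tag{4.1}$$

With (1.3), this gives $H^k(z_k)=V_ke_k+o(\|e_k\|)=J_ke_k+o(\|e_k\|)$, and so

$$-J_k^{-1}H^k(z_k)=-e_k+o(\|e_k\|).\tag{4.2}$$

This vector is the unique zero of $Q^k$. For small $\sigma_k$ its norm is at most $\Delta_0$, so it equals $d_k$. From (4.2) and the Lipschitz property we get

$$\|H(z_k+d_k)\|=o(\|e_k\|),\qquad\|H^k(z_k)\|\ge\frac{\|d_k\|}{M}\ge\frac{\|e_k\|}{2M}.$$

In view of (4.1), it follows that

$$1-r_k=\frac{\|H^k(z_k+d_k)\|^2}{\|H^k(z_k)\|^2}=o(1),\qquad\frac{\|H(z_k+d_k)\|}{\|H(z_k)\|}=o(1).$$

For small $\sigma_k$, the first relation gives $r_k\ge\eta_1$, so $z_{k+1}=z_k+d_k$. The second then gives $k+1\in K$, and (4.2) gives $e_{k+1}=o(\|e_k\|)$. □

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $\{z_k\}$ be an infinite sequence generated by Algorithm 2.1. Let $z^*$ be an accumulation point of $\{z_k\}_{k\in K}$ satisfying Assumption 3. Then $z_k\to z^*$ and*

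$$\lim_{k\to\infty}\frac{\|z_{k+1}-z^*\|}{\|z_k-z^*\|}=0.$$

*For all large $k$, no line search is performed and $z_{k+1}=z_k-\nabla H^k(z_k)^{-1}H^k(z_k)$.*

**Proof.** By Lemma 4.1, there is $\delta>0$ such that $k\in K$ and $\sigma_k\le\delta$ imply $k+1\in K$ and $\|e_{k+1}\|\le\frac12\|e_k\|$. Since $\varepsilon_k\le\frac12\varepsilon_{k-1}$ for $k\in K$, they also imply $\sigma_{k+1}\le\frac12\sigma_k$. Some $k\in K_0$ has $\sigma_k\le\delta$, because $\varepsilon_k\to0$. By induction, all later indices belong to $K$, and $\sigma_k\to0$. Lemma 4.1 therefore applies to every large $k$, which proves the theorem. □

This completes the proof. We end with two remarks on the assumptions, neither of which is used above.

**Remark 4.1.** By (3.1), both theorems remain true when the factor $\frac{2-\alpha}{1-2\alpha}$ in $L_0$ is replaced by $1+2\alpha$. The former is unbounded as $\alpha\uparrow\frac12$, while the latter stays below $2$.

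**Remark 4.2.** The requirement, made here and in [13], that $z^*$ be approached along $K$ cannot be dropped. Take $n=1$, $H(z)=z(1-z)^3$, $\mu=\bar\mu=1$, $\alpha=\frac14$, $\eta_1=\frac12$, $\Delta_0=2$ and $z_0=a_0=1.1$. Then $L_0$ consists of two compact intervals, around $0$ and $1$, and the only zero of $H'$ in $L_0$ is $1$. Given $a_j$, put $\tau_j=W(a_j)\le|H(a_j)|/16$, and choose $b_j<0$ and $a_{j+1}\in(1,a_j)$ with

$$H(b_j)=\tfrac12H(a_j),\qquad|H(a_{j+1})|+|H'(a_{j+1})|\le\tau_j.$$

To obtain $H^\varepsilon$, alter $H$ on a short interval around $1$ so that its slope at $1$ is $-\varepsilon$. When $\varepsilon=\tau_j$, also alter it on short intervals around $a_j$ and $b_j$, giving it the slopes $H(a_j)/(a_j-b_j)$ and $H(b_j)/(b_j-a_{j+1})$ at these points. Keep the values at $a_j$, $b_j$ and $a_{j+1}$. On each interval $H$ is strictly monotone and the prescribed slope has the matching sign. So $H^\varepsilon$ can be taken continuously differentiable, within $\varepsilon$ of $H$, and with nonzero derivative on $L_0$. Assumptions 1 and 2 then hold.

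The sequence $a_0,b_0,a_1,b_1,\dots$, with $\varepsilon_{2j}=\varepsilon_{2j+1}=\tau_j$, is a run of Algorithm 2.1. Indeed, every step is a feasible Newton step with $r_k\ge\frac34$. Step 6 keeps the parameter at $b_j$, since $|H(b_j)|\ge\frac14|H(a_j)|+4\tau_j$. It reduces the parameter at $a_{j+1}$, where the choice of $a_{j+1}$ ensures (2.2). Thus $0$ is an accumulation point with $H'(0)=1$, but the sequence also accumulates at $1$.

## References

[1] W. Bian, X. Chen, A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty, SIAM J. Numer. Anal. 58 (2020) 858–883.

[2] X. Chen, L. Qi, D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, Math. Comp. 67 (1998) 519–540.

[3] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[4] S.C. Eisenstat, H.F. Walker, Globally convergent inexact Newton methods, SIAM J. Optim. 4 (1994) 393–422.

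[5] H. Jiang, M. Fukushima, L. Qi, D. Sun, A trust region method for solving generalized complementarity problems, SIAM J. Optim. 8 (1998) 140–157.

[6] C. Kanzow, H. Pieper, Jacobian smoothing methods for nonlinear complementarity problems, SIAM J. Optim. 9 (1999) 342–373.

[7] D.H. Li, L. Qi, J. Tam, S.Y. Wu, A smoothing Newton method for semi-infinite programming, J. Global Optim. 30 (2004) 169–194.

[8] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, SIAM J. Control Optim. 15 (1977) 959–972.

[9] J. Nocedal, Y.X. Yuan, Combining trust region and line search techniques, in: Y. Yuan (Ed.), Advances in Nonlinear Programming, Kluwer, Boston, MA, 1998, pp. 153–175.

[10] E. Polak, Computational Methods in Optimization: A Unified Approach, Academic Press, New York, 1971.

[11] L. Qi, Trust region algorithms for solving nonsmooth equations, SIAM J. Optim. 5 (1995) 219–230.

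[12] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Programming 58 (1993) 353–367.

[13] X. Tong, D.H. Li, L. Qi, An iterative method for solving semismooth equations, J. Comput. Appl. Math. 146 (2002) 1–10.

[14] X. Wang, C. Ma, M. Li, A smoothing trust region method for NCPs based on the smoothing generalized Fischer–Burmeister function, J. Comput. Math. 29 (2011) 261–286.

[15] Y.F. Yang, L. Qi, Smoothing trust region methods for nonlinear complementarity problems with $P_0$-functions, Ann. Oper. Res. 133 (2005) 99–117.

[16] W.I. Zangwill, Nonlinear Programming: A Unified Approach, Prentice-Hall, Englewood Cliffs, NJ, 1969.
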